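# The Exact Separation Threshold for Oracle Estimation in Panel Structure Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far apart the latent groups of a linear panel must be for their slopes to be estimated as precisely as if membership were known. For group slopes $\alpha_k^0$, group sizes $N_k$ and noise level $\sigma$, the condition is

$$\Delta\equiv\min_{k\ne l}\left\{\sqrt T\,\|\alpha_k^0-\alpha_l^0\|/\sigma-\sqrt{2\,|\ln (N_k/N_l)|}\right\}\to\infty .$$

With Gaussian errors and orthonormal regressors, we show that oracle estimation of every group is impossible when this condition fails. When it holds, we construct an estimator that is asymptotically equivalent to the oracle, group by group. The construction assumes independent units, bounded slopes of fixed dimension, stable strictly exogenous regressors, martingale difference errors with a known variance bound, and $\ln(N_{\max}/N_{\min})=o(T^{1/20})$. It uses one tuning sequence that diverges slowly relative to $\Delta$. The error distributions are otherwise arbitrary, the number of groups is unknown and may diverge, singleton groups are allowed, and $N$ is unrestricted. The same separation suffices in stationary, geometrically $\beta$-mixing dynamic panels with fifth moments when $\ln N=o(T^{1/30})$.

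**JEL Classification:** C14, C33, C38

**Keywords:** Deconvolution; Latent groups; Oracle estimator; Separation threshold; Small groups

## 1 Introduction

A panel structure model allows slopes to differ across latent groups while retaining the precision of pooling within them. Its benchmark is the oracle estimator, which pools the true members of each group. The usual way to reach that benchmark is to show that the units are classified correctly, or so nearly correctly that the mistakes can be ignored. See Bonhomme and Manresa (2015), Ke, Fan, and Wu (2015), and Su, Shi, and Phillips (2016).

Our starting point is Wang, Phillips, and Su (2018, WPS hereafter). Their theory lets the number of groups $K$ diverge, lets the smallest gap $b$ between group slopes shrink, and lets groups of fixed size coexist with large ones. They show that the oracle estimator is a local minimizer of their Panel-CARDS criterion under conditions that include $b\gg(\ln T)\sqrt{K/T}$, $N=O(T^2)$ and more than eight moments. They also point to two difficulties. Small estimated groups may be artifacts of misclassification, and inference deteriorates in short panels. At $T=10$ their nominal 95% intervals cover between 41% and 69% of the time. This raises the question of which configurations of slopes and group sizes permit oracle estimation by any method.

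This paper shows that the answer is the condition $\Delta\to\infty$ in the abstract. Necessity is proved for a Gaussian design. Sufficiency is proved without distributional assumptions, for independent units with bounded slopes, stable regressors, a known noise bound and a mild cap on the ratio of group sizes. The result has three features.

First, only relative group sizes matter. If the sizes are comparable, the condition is $b\sqrt T\to\infty$, whatever $N$ and $K$ are. With strictly exogenous regressors and martingale difference errors we can therefore take $T=\ln\ln N$, and $K$ can be of any order $o(T^{p/2})$, where $p$ is the number of regressors. By comparison, classifying every member of two equal Gaussian groups requires $Tb^2/\sigma^2\ge(8-o(1))\ln N$ (Ndaoud 2022).

Second, the cost of being a small group is determined exactly. A group must lie further than $\sqrt{2\ln r}$ unit-level standard errors from a group $r$ times its size. The excess must diverge, but it may do so arbitrarily slowly.

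Third, the Gaussian threshold is also attained when the errors have only two conditional moments and their distributions vary freely across units and dates. Under stationarity, geometric $\beta$-mixing, fifth moments and $\ln N=o(T^{1/30})$, the same separation suffices with serial correlation or lagged dependent variables.

Several earlier results are close to ours. Dzemski and Okui (2021) obtain root-$NT$ normality of K-means when a very small share of noisy units may be misclassified. They assume a fixed number of large, separated groups and $(\ln T)^2\ln N=o(T)$. Langevin (2026) obtains oracle efficiency in parametric mixtures given a consistent classifier. Zhu, Jin, and Han (2026) treat sparse panels with fixed $K$, fixed separation and sub-Gaussian errors. Stokell, Shah, and Tibshirani (2021) study the separation needed to reproduce the oracle estimator exactly. For spherical Gaussian mixtures, Regev and Vijayaraghavan (2017) learn the means to any accuracy under a separation that does not depend on that accuracy, by solving a diagonally dominant system of local moment equations. Our last estimation step borrows this idea. Their equations require Gaussian components, and they do not study efficiency or an exact threshold.

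To dispense with the error distribution, we build a statistic whose mean is a known function of the unit's slope and whose second moment decays at the Gaussian rate away from that slope. Its ingredients are familiar. They are products of repeated measurements (Tian, Kong, and Valiant 2017; Vandermeulen and Scott 2019), the martingale product of McLeish (1974), and deconvolution kernels (Stefanski and Carroll 1990). Catoni (2012) showed that Gaussian constants can be attained under two moments when estimating a single mean.

Our assumptions do not nest those of WPS, who permit nonstationary strongly mixing data and classify every unit. The contribution here is asymptotic. The tuning exponents are chosen to simplify the proofs, and we make no claim about finite sample performance.

Section 2 defines the model and the estimator. Section 3 states the results and Section 4 concludes. Appendix A proves the theorems and Appendix B proves two technical lemmas.

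*Notation.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\preceq$ for the semidefinite order, $\iota=\sqrt{-1}$ and $d_+=\max(d,0)$. A prime denotes transposition without conjugation. Limits are taken as $T\to\infty$, and everything except $p$ and the stated constants may depend on $T$. We abbreviate "with probability approaching one" to w.p.a.1.

## 2 The Estimator

### 2.1 Panel structure models

The model is

$$y_{it}=x_{it}'\beta_i^0+\mu_i+\varepsilon_{it},\qquad \beta_i^0=\alpha_k^0\ \text{ for } i\in G_k^0, \tag{2.1}$$

for $i\le N$ and $t\le T$, where $x_{it}\in\mathbb R^p$ and $\mu_i$ is a fixed effect. The nonrandom sets $G_1^0,\dots,G_K^0$ partition the units and have sizes $N_k\ge1$. Let $\tilde x_{it}=x_{it}-\bar x_i$ be the deviation from the time average. The oracle estimator $\hat\alpha_k^{oracle}$ is the pooled within estimator on $G_k^0$.

For an interval of dates $J$, let $\bar x_{iJ}$ be the mean of $x_{it}$ over $J$, and let $\hat Q_{iJ}=|J|^{-1}\sum_{t\in J}(x_{it}-\bar x_{iJ})(x_{it}-\bar x_{iJ})'$. We write $\hat Q_i$ for the full sample version.

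### 2.2 Construction of the estimator

The inputs are a bound $B$ on the slopes, a noise bound $\sigma$, and a slowly diverging number $\rho$. Put

$$T_0=\lfloor T^{1/5}\rfloor,\quad \delta=T^{-1/30},\quad \tau=T^{-1/40},\quad \Lambda=\tau^{-2},\quad S=\left\lfloor \frac{(1-\delta)T}{2T_0}\right\rfloor,$$

$$L=B\sqrt T/\sigma,\qquad R=6\rho^2,\qquad D=\rho^3 .$$

We measure slopes in standard errors, writing $\theta_i=\sqrt T\beta_i^0/\sigma$ and $\vartheta_k=\sqrt T\alpha_k^0/\sigma$. Define the nonincreasing envelopes

$$\Psi_r(d)=\max\left\{e^{-(d-3rR)_+^2/2},\ e^{-(4-r)\Lambda}\right\},\qquad r=1,2,3 .$$

#### 2.2.1 Block estimates

Cut the dates into $\lfloor T/T_0\rfloor$ consecutive blocks of length $T_0$. Call a block $J$ good for unit $i$ if $\hat Q_{iJ}\succeq(1-\delta)I$.

If unit $i$ has at least $2S$ good blocks, set $\omega_i=1$ and $\Omega_i=\hat Q_i$. For $s\le 2S$, let $Z_{is}$ be $\sqrt T/\sigma$ times the within estimate of $\beta_i^0$ from the $s$th good block. Otherwise set $\omega_i=0$ and $\Omega_i=0$, which removes the unit.

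Dynamic panels require different block estimates, given in Appendix B.1. The remaining steps are the same.

#### 2.2.2 Signed membership weights

For $\zeta\in\mathbb C^p$ let

$$M_i(\zeta)=\prod_{s=1}^S\left\{1+\frac{\iota\zeta'(Z_{i,2s-1}+Z_{i,2s})}{2S}-\frac{(\zeta'Z_{i,2s-1})(\zeta'Z_{i,2s})}{2S^2}\right\}.$$

If the block estimates are conditionally unbiased, then whatever the error distribution, $M_i(\zeta)$ has mean $m(\zeta,\theta_i)$, where

$$m(\zeta,\theta)=q(\iota\zeta'\theta/S)^S,\qquad q(\kappa)=1+\kappa+\kappa^2/2 .$$

Fix a smooth even probability density $\varphi$ supported in the unit ball. Let $\hat\varphi(\zeta)=\int e^{\iota\zeta'z}\varphi(z)\,dz$ and $\mathcal K(\zeta)=\hat\varphi(\zeta)e^{-(1+2\tau)\zeta'\zeta/2}$. Define the real functions

$$f_i(z)=\frac1{(2\pi)^p}\int_{\|u\|\le\Lambda}e^{-\iota u'z}\,\mathcal K(u)M_i(u)\,du,$$

$$w_i^s(a)=\int_{\|z-a\|\le s}f_i(z)\,dz,\qquad v_i(a)=\int_{\|z-a\|\le R}(z-a)f_i(z)\,dz .$$

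Let $\bar f(z,\theta)$, $\bar w(a,\theta)$ and $\bar v(a,\theta)$ be the known functions obtained from $f_i$, $w_i^R$ and $v_i$ when $m(u,\theta)$ replaces $M_i(u)$. The weight $w_i^s(a)$ can be negative. It behaves like an indicator that $\theta_i$ is near $a$.

#### 2.2.3 Locating the groups

Let $\mathbb G=\{a\in\mathbb Z^p:\|a\|\le L+\sqrt p\}$ and $\hat n(a)=\sum_i\omega_iw_i^\rho(a)$. Visit the points of $\mathbb G$ in decreasing order of $\hat n$, breaking ties in a fixed way. Accept $a$ if $\hat n(a)\ge1/2$ and every previously accepted $b$ satisfies

$$\|a-b\|>D\quad\text{and}\quad \hat n(a)\ge\Psi_3(\|a-b\|)\,\hat n(b). \tag{2.2}$$

Thus a small peak is kept only if it cannot be spillover from a larger one. Let $\mathcal A$ be the accepted set and $\hat K=|\mathcal A|$. Since $\Psi_3\le1$, (2.2) holds in both directions for every pair of distinct accepted points.

#### 2.2.4 Removing the spillovers

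Form the matrix and vector pair $Y(a)=\sum_i\big(\Omega_iw_i^R(a),\ \Omega_iv_i(a)\big)$. Consider the closed convex cone

$$\mathcal C=\{(W,v):\ W=W',\ \ W\succeq\rho^{-1}\operatorname{tr}(W)I,\ \ \|v\|\le3\rho\operatorname{tr}(W)\}.$$

For a pair $\gamma$ whose Euclidean projection on $\mathcal C$ is $(W,v)$, put $\theta_b(\gamma)=b+W^{-1}v$, or $\theta_b(\gamma)=b$ if $W=0$. Then $\|\theta_b(\gamma)-b\|\le R/2$. Define

$$\Gamma_{ab}(\gamma)=\big(W\bar w(a,\theta_b(\gamma)),\ W\bar v(a,\theta_b(\gamma))\big)-\mathbf 1\{a=b\}(W,v).$$

Solve the following system by fixed point iteration:

$$\gamma_a=Y(a)-\sum_{b\in\mathcal A}\Gamma_{ab}(\gamma_b),\qquad a\in\mathcal A. \tag{2.3}$$

When the projections are inactive, (2.3) equates each $Y(a)$ to its fitted mean. For each $a\in\mathcal A$ we report the slope $\sigma\theta_a(\gamma_a)/\sqrt T$ and the set of units $\{i:\omega_iw_i^R(a)>1/2\}$. These sets are not used to estimate the slopes.

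## 3 Asymptotic Analysis

### 3.1 Assumptions

Let $\Delta$ be as in the abstract, with $\Delta=\infty$ if $K=1$.

**Assumption A1.** *The series $\{(x_{it},\varepsilon_{it})\}_t$ are independent across $i$, and $\max_k\|\alpha_k^0\|\le B$. There are nonrandom matrices $I\preceq Q_i\preceq CI$ such that either (S) holds for all units or (D) holds for all units.*

*(S) Given $x_{i1},\dots,x_{iT}$ and $\varepsilon_{i1},\dots,\varepsilon_{i,t-1}$, the error $\varepsilon_{it}$ has mean zero and variance at most $\sigma^2$. Also $\mathbb E\|\tilde x_{it}\|^4\le C$, and for every interval $J$,*

$$\mathbb E\|\hat Q_{iJ}-Q_i\|^2+\mathbb E\|\bar x_{iJ}-\bar x_i\|^2\le C/|J|.$$

*(D) The series $\{(x_{it},\varepsilon_{it})\}_t$ is strictly stationary, with $\beta$-mixing coefficient at most $Ce^{-cj}$ at lag $j$. With $\check x_{it}=x_{it}-\mathbb Ex_{it}$, we have $\mathbb E\varepsilon_{it}=0$, $\mathbb E\check x_{it}\varepsilon_{it}=0$, $\mathbb E\check x_{it}\check x_{it}'=Q_i$ and $\mathbb E\|\check x_{it}\|^5+\mathbb E|\varepsilon_{it}|^5\le C$. The long run variance $\Sigma_i$ of $\check x_{it}\varepsilon_{it}$ satisfies $Q_i^{-1}\Sigma_iQ_i^{-1}\preceq\sigma^2I$. Finally, $\ln N=o(T^{1/30})$.*

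**Assumption A2.** *$\ln(N_{\max}/N_{\min})=o(T^{1/20})$, where $N_{\max}$ and $N_{\min}$ are the largest and smallest group sizes.*

**Assumption A3.** *$\Delta\to\infty$, $\rho\to\infty$, $\rho\le\ln T$ and $\rho^3=o(\Delta)$.*

In A1, the bound $Q_i\succeq I$ normalizes the regressors, so that $\sigma/\sqrt T$ bounds a unit's asymptotic standard error. Case (S) does not restrict $N$. Case (D) allows lagged dependent variables or serial correlation. A2 holds whenever $N$ is polynomial in $T$. The rate conditions of WPS imply both A2 and $\Delta\to\infty$. Like their penalty levels, $\rho$ must be small relative to the separation. Neither $K$ nor any group size is an input.

### 3.2 Attaining the oracle

Let $\Phi_k=N_k^{-1}\sum_{i\in G_k^0}Q_i$. Let $U_i=T^{-1/2}\sum_t\tilde x_{it}\varepsilon_{it}$ under (S), and $U_i=T^{-1/2}\sum_t\check x_{it}\varepsilon_{it}$ under (D). To label the output, let $\hat\alpha_k$ be the reported slope nearest to $\alpha_k^0$, and let $\hat G_k$ be the set reported with it.

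**Theorem 3.1** *Suppose that Assumptions A1–A3 hold. For large $T$, the iteration for (2.3) converges geometrically to a unique solution. Moreover, for every sequence $k=k_T\le K$:*

*(i) The slope estimate satisfies*

$$\sqrt{N_kT}\,(\hat\alpha_k-\alpha_k^0)=\Phi_k^{-1}\frac1{\sqrt{N_k}}\sum_{i\in G_k^0}U_i+o_p(1).$$

*In particular, under (S), $\sqrt{N_kT}\,(\hat\alpha_k-\hat\alpha_k^{oracle})=o_p(1)$.*

*(ii) $|\hat G_k\,\triangle\,G_k^0|=o_p(N_k)$.*

*(iii) $\hat K/K\to1$ in probability. If also $\sum_lN_l^{-1}=O(1)$ and $\ln K=o(\rho^3)$, as when $K$ is bounded, then $P(\hat K=K)\to1$.*

Whenever $\Phi_k\to\Phi$ and the normalized score converges to $N(0,\Sigma)$, part (i) gives the limit $N(0,\Phi^{-1}\Sigma\Phi^{-1})$. Under (D) the score has mean zero, so the dynamic panel bias of the within estimator is absent.

The theorem holds along every sequence of models that satisfies the assumptions with the same constants. It is therefore uniform over memberships and error distributions. When $K$ diverges, parts (i) and (ii) are statements about each group, not about the maximum over groups.

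### 3.3 Necessity of the separation condition

The *Gaussian design* is model (2.1) with $\mu_i=0$, independent $N(0,\sigma^2)$ errors, and nonrandom regressors $x_{it}=x_t$ that satisfy (S) with $Q_i=I$, $\sum_tx_t=0$ and $\sum_tx_tx_t'=TI$. For large $T$, an example is $x_{tj}=\sqrt2\cos\big(2\pi t\lfloor jT/(2p+2)\rfloor/T\big)$.

Fix a sequence of configurations $\{(\alpha_l^0,N_l)\}_{l\le K}$.

**Definition 1.** *An estimator $\hat\alpha$ has the oracle property for group $k=k_T$ if the following holds for every sequence of partitions with sizes $N_1,\dots,N_K$ and every bounded sequence $h\in\mathbb R^p$. When the slope of group $k$ is $\alpha_k(h)=\alpha_k^0+\sigma h/\sqrt{N_kT}$,*

$$\sqrt{N_kT}\,(\hat\alpha-\alpha_k(h))/\sigma\xrightarrow{D}N(0,I).$$

The estimator may depend on $\sigma$ and on the whole unperturbed configuration. Only the partition and $h$ are unknown.

**Theorem 3.2** *In the Gaussian design, suppose that groups $k\ne l$ satisfy $N_k\le N_l$ and*

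$$\sqrt T\,\|\alpha_k^0-\alpha_l^0\|/\sigma\le\sqrt{2\ln(N_l/N_k)}+C$$

*along a subsequence. Then no estimator has the oracle property for group $k$.*

Theorem 3.2 applies to each sequence of configurations, not only to a least favorable one. The two theorems therefore give a characterization.

**Corollary 3.3** *Consider the Gaussian design with bounded slopes and Assumption A2. Every sequence of groups $k_T$ admits an estimator with the oracle property if and only if $\Delta\to\infty$.*

## 4 Conclusion

Under the stated conditions, the precision of pooling can be recovered without classifying every unit. What matters is that each standardized gap between groups exceeds $\sqrt{2|\ln(N_k/N_l)|}$ by a diverging amount. An investigator who knows the error law, the number of groups and their sizes cannot weaken this requirement in the Gaussian design. An investigator who knows none of these can still attain the oracle under it. Data-driven choice of $\sigma$ and $\rho$, time effects, and finite sample implementation are not treated here.

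## A Proofs of the Main Results

Throughout, $T$ is large, and $C,c$ are positive constants that may change between lines. The symbol $\eta$ denotes a deterministic sequence, which may also change, such that $\eta\rho^C\to0$ for every $C$. Examples are $e^{-c\rho}$ and $1/T$. All bounds are uniform over units, groups and grid points.

We use two lemmas, proved in Appendix B.

**Lemma A.1** *Under A1, on an enlarged probability space, the inputs used by the estimator coincide w.p.a.1 with an array $(\omega_i,\Omega_i,Z_{i1},\dots,Z_{i,2S})$ that is independent across $i$ and has the following properties.*

*(i) There is a filtration $\{\mathcal F_{is}\}$ such that $\omega_i$ and $\Omega_i$ are $\mathcal F_{i0}$-measurable, and $e_{is}=Z_{is}-\theta_i$ is a martingale difference with conditional variance at most $2S(1+C\delta)I$.*

*(ii) $P(\omega_i=0)+\mathbb E\|\Omega_i-Q_i\|^2=o(1)$.*

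*(iii) With $\xi_i=(2S)^{-1}\sum_se_{is}$, we have $N_k^{-1/2}\sum_{i\in G_k^0}(\sigma\Omega_i\xi_i-U_i)=o_p(1)$.*

From now on the estimator is computed from this array. We write $\mathbb E_0$ for expectation given $\mathcal F_{i0}$.

**Lemma A.2** *Let $s\in\{\rho,R\}$ and $\|\theta\|\le2L$. Then $\mathbb E_0w_i^R(a)=\bar w(a,\theta_i)$ and $\mathbb E_0v_i(a)=\bar v(a,\theta_i)$, and the following hold.*

*(i) The quantities $|\mathbb E_0w_i^s(a)|$, $\mathbb E_0w_i^s(a)^2$ and $\mathbb E_0\|v_i(a)\|^2$ are at most $\rho^C\Psi_1(\|a-\theta_i\|)$. The first two are at most $\eta$ if $s=\rho$ and $\|a-\theta_i\|>2\rho$. The functions $\bar w,\bar v$ and their $\theta$-gradients have norm at most $\rho^C\Psi_1(\|a-\theta\|)$.*

*(ii) If $\|a-\theta_i\|\le s/2$, then $\mathbb E_0(w_i^s(a)-1)^2\le\eta$ and $\mathbb E_0\|v_i(a)-(\theta_i-a+\xi_i)\|^2\le\eta$. If $\|a-\theta\|\le R/2$, then $\bar w(a,\theta)-1$, $\bar v(a,\theta)-(\theta-a)$ and their $\theta$-gradients have norm at most $\eta$.*

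### A.1 Preliminary bounds

Let $\chi(d)=e^{-d}+e^{-\Lambda/4}$ and $d_{kl}=\|\vartheta_k-\vartheta_l\|$. Note that $\rho\ll R\ll D\ll\Delta\le d_{kl}$ and $\Psi_1\le\Psi_2\le\Psi_3\le1$. For each fixed $C$, all $d\ge D/2$, $r\in\{1,2\}$ and $k\ne l$,

$$\rho^C\Psi_3(d/2-R)^{1/2}\le\chi(d),\qquad \rho^C\Psi_r(d-R)\le\chi(d)\,\Psi_{r+1}(d+R), \tag{A.1}$$

$$\rho^CN_l\Psi_3(d_{kl}-3D)\le\chi(d_{kl})\,N_k. \tag{A.2}$$

The first inequality is immediate from the definition of $\Psi_3$. In the second, the ratio of the Gaussian terms is at most $e^{-Rd/2}$, and the ratio of the constant terms is $e^{-\Lambda}$.

For (A.2), the definition of $\Delta$ gives $N_l/N_k\le e^{(d_{kl}-\Delta)^2/2}$. Since $3D+9R\le\Delta/2$, the Gaussian term of $\Psi_3(d_{kl}-3D)$ times $N_l/N_k$ is at most

$$\exp\left\{\tfrac12(d_{kl}-\Delta)^2-\tfrac12(d_{kl}-\Delta/2)^2\right\}\le e^{-\Delta d_{kl}/8}.$$

The constant term times $N_l/N_k$ is at most $e^{-\Lambda+o(\Lambda)}$ by A2.

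Both $\mathbb G$ and $\{\vartheta_l\}$ are 1-separated sets with $O(T^{p/2})$ points. For either set $\mathcal P$ and any $z$,

$$\sum_{b\in\mathcal P:\ \|b-z\|\ge D/2}\chi(\|b-z\|)\le\eta_0\equiv C\big(e^{-D/3}+T^{p/2}e^{-\Lambda/4}\big), \tag{A.3}$$

and $\eta_0$ is a sequence of type $\eta$. By (A.2) and (A.3),

$$\sum_{l\ne k}N_l\Psi_3(\|a-\vartheta_l\|)\le\eta N_k\qquad\text{if }\|a-\vartheta_k\|\le3D. \tag{A.4}$$

For $a\in\mathbb G$, let $\nu(a)=\max_lN_l\Psi_2(\|a-\vartheta_l\|)$. Let $l(a)$ be a maximizer and $d(a)=\|a-\vartheta_{l(a)}\|$. At most one $\vartheta_l$ lies within $D/2$ of $a$, so (A.1) and (A.3) give $\sum_lN_l\Psi_1(\|a-\vartheta_l\|)\le2\nu(a)$.

Write $\bar Y(a)=\mathbb EY(a)$. By independence and Lemma A.2(i), there is a fixed $C_0>0$ such that

$$|\mathbb E\hat n(a)|,\quad \operatorname{Var}\hat n(a),\quad \mathbb E\|Y(a)-\bar Y(a)\|^2\quad\text{are at most}\quad V(a)\equiv\rho^{C_0}\nu(a).$$

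Chebyshev's inequality then gives

$$P(\hat n(a)\ge t)\le4V(a)/t^2\le2/t\qquad\text{for }t\ge2V(a). \tag{A.5}$$

Say that group $k$ is *found* if some accepted point $a_k$ satisfies $\|a_k-\vartheta_k\|\le2\rho$ and $\hat n(a_k)\ge N_k/2$. Such a point is unique. Let $\pi_k$ be the probability that $k$ is not found.

Call $a\in\mathbb G$ *remote* if $d(a)>D/2$. For remote $a$, put $t(a)=N_{l(a)}\Psi_3(d(a)+R)/2$. By (A.1) and (2.2),

$$V(a)\le\chi(d(a))\,t(a),\qquad\text{and}\qquad \hat n(a)\ge t(a)\ \text{ if $a\in\mathcal A$ and $l(a)$ is found.} \tag{A.6}$$

In particular, $t(a)\ge2V(a)$.

### A.2 Locating the groups

**Proposition A.3** *Under A1–A3, $\max_kN_k\pi_k\to0$, and the expected number of accepted remote points is at most $9K\eta_0$.*

**Proof.** Fix $k$ and consider three events.

1. $\hat n(b)<N_k/2$ at a grid point $b$ nearest to $\vartheta_k$.
2. $\hat n(b)\ge N_k/2$ for some $b$ with $2\rho<\|b-\vartheta_k\|\le2D$.
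3. $\hat n(b)\ge\max\{2V(b),\ N_k/[2\Psi_3(\|b-\vartheta_k\|-R)]\}$ for some $b$ with $\|b-\vartheta_k\|>2D$.

By the two lemmas and (A.4), the statistic in event 1 has mean $N_k(1+o(1))$ and variance $o(N_k)$. Each of the at most $\rho^C$ statistics in event 2 has absolute mean and variance at most $\eta N_k$. For event 3, sum (A.5) over $b$ and apply (A.1) and (A.3). The union of the three events therefore has probability $o(1)/N_k$.

Suppose that none of them occurs and that $k$ is not found. Let $a$ be the first point visited within $2\rho$ of $\vartheta_k$. Since event 1 fails, $\hat n(a)\ge N_k/2$. Hence $a$ was rejected because of an earlier accepted point $b$, which has $\hat n(b)\ge\hat n(a)$.

By the choice of $a$ and the failure of event 2, $d\equiv\|b-\vartheta_k\|>2D$. So the second condition in (2.2) was violated, and $\hat n(b)>N_k/[2\Psi_3(d-R)]$. Since event 3 fails, $\hat n(b)<2V(b)$. With $l=l(b)$, this gives

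$$N_k<4\rho^{C_0}N_l\,\Psi_3(d-R)\,\Psi_2(d(b)). \tag{A.7}$$

We draw three conclusions.

- By (A.1), $l\ne k$. Since $\max\{d,d(b)\}\ge d_{kl}/2$, (A.1) also gives $N_k\le\chi(d_{kl})N_l$.
- The point $b$ is remote. Otherwise $d-R\ge d_{kl}-3D$, and (A.7) contradicts (A.2).
- Group $l$ is not found. Otherwise (A.6) gives $\hat n(b)\ge2V(b)$.

So outside the three events, a group is missed only if a much larger group is also missed. By the union bound and (A.3),

$$N_k\pi_k\le o(1)+\sum_{l\ne k}\chi(d_{kl})N_l\pi_l\le o(1)+\eta_0\max_lN_l\pi_l .$$

Taking the maximum over $k$ proves the first claim.

Now let $a$ be remote and $l=l(a)$. If $a$ is accepted and $l$ is found, then $\hat n(a)\ge\max\{t(a),1/2\}$. By (A.5) and (A.6), this has probability at most $8V(a)/t(a)\le8\chi(d(a))$.

Also $P(\hat n(a)\ge1/2)\le16V(a)$, by (A.5) if $V(a)\le1/4$ and trivially otherwise. The probability that $a$ is accepted and $l$ is not found is thus at most

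$$\min\{\pi_l,16V(a)\}\le4\big[N_l\pi_l\,\rho^{C_0}\Psi_2(d(a))\big]^{1/2}\le\chi(d(a)).$$

Summing over the remote points with $l(a)=l$, and then over $l$, proves the second claim. ■

### A.3 Solving the moment equations

Let $W_l=\sum_{i\in G_l^0}\mathbb E\Omega_i$, so that $N_lI/2\preceq W_l\preceq CN_lI$. For $b\in\mathcal A$, put $\gamma_b^*=(W_l,W_l(\vartheta_l-b))$ if $b=a_l$ for a found group $l$, and $\gamma_b^*=0$ otherwise. In both cases $\gamma_b^*\in\mathcal C$. Define

$$\mathcal M(a)=\sum_{l\text{ not found}}\big(W_l\bar w(a,\vartheta_l),\ W_l\bar v(a,\vartheta_l)\big),\qquad \mathcal R(a)=\sum_{b\in\mathcal A}\big[\Gamma_{ab}(\gamma_b)-\Gamma_{ab}(\gamma_b^*)\big].$$

Conditioning on $\mathcal F_{i0}$ shows that $\bar Y(a)=\sum_l(W_l\bar w(a,\vartheta_l),W_l\bar v(a,\vartheta_l))$. Hence $\gamma_a^*+\sum_b\Gamma_{ab}(\gamma_b^*)=\bar Y(a)-\mathcal M(a)$, and any solution of (2.3) satisfies

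$$\gamma_a-\gamma_a^*=Y(a)-\bar Y(a)+\mathcal M(a)-\mathcal R(a). \tag{A.8}$$

**Proposition A.4** *Under A1–A3, the right side of (2.3) is a contraction, and its fixed point satisfies $\mathbb E\big[\mathbf 1\{a\in\mathcal A\}\,\hat n(a)^{-1/2}\|\mathcal R(a)\|\big]\le\eta$ for every $a\in\mathbb G$.*

**Proof.** On $\mathcal C\setminus\{0\}$ we have $d\theta_b=W^{-1}(dv-dW\,W^{-1}v)$ and $\|W\|\|W^{-1}\|\le C\rho$. Thus $\|W\|\|d\theta_b\|\le\rho^C\|(dW,dv)\|$. Also

$$\Gamma_{aa}=\big(W(\bar w-1),\ W(\bar v-(\theta_a-a))\big).$$

Each $\Gamma_{ab}$ is continuous at zero, the cone is convex, and projection onto it is nonexpansive. Lemma A.2 therefore shows that $\Gamma_{aa}$ has Lipschitz constant $\eta$, and that $\Gamma_{ab}$ has Lipschitz constant $\rho^C\Psi_1(\|a-b\|-R)$ for $a\ne b$. Accepted points are more than $D$ apart, so these constants sum over $b\in\mathcal A$ to at most $\eta$. This gives a contraction in the maximum norm.

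Define a deterministic matrix on $\mathbb G\times\mathbb G$ by $\Pi_{aa}=\eta$ and, for $a\ne b$, $\Pi_{ab}=\chi(\|a-b\|)\mathbf 1\{\|a-b\|>D\}$. Its row sums are of type $\eta$. For $a\in\mathcal A$ let

$$z_a=\frac{\|\gamma_a-\gamma_a^*\|}{\sqrt{\hat n(a)}},\qquad s_a=\frac{\|Y(a)-\bar Y(a)\|+\|\mathcal M(a)\|}{\sqrt{\hat n(a)}},$$

and set both to zero for $a\notin\mathcal A$. By (2.2), $\hat n(b)/\hat n(a)\le1/\Psi_3(\|a-b\|)$ for accepted points. With (A.1), this yields

$$\hat n(a)^{-1/2}\|\mathcal R(a)\|\le(\Pi z)_a .$$

By (A.8), $z\le s+\Pi z$ entrywise, and so $z\le\sum_{j\ge0}\Pi^js$. It now suffices to show that $\mathbb Es_a\le\rho^C$.

On $\mathcal A$ we have $\hat n\ge1/2$. Proposition A.3 gives

$$\mathbb E\|\mathcal M(a)\|\le\rho^C\sum_lN_l\pi_l\Psi_1(\|a-\vartheta_l\|)\le\rho^C. \tag{A.9}$$

For the other part of $s_a$, let $l=l(a)$. If $a\in\mathcal A$ and $l$ is found, then either $a=a_l$ or $a$ is remote. In both cases $\hat n(a)\ge\nu(a)/2$, by (A.6) in the second case. This event contributes at most $[2V(a)/\nu(a)]^{1/2}\le\rho^C$ to $\mathbb Es_a$.

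By the Cauchy–Schwarz inequality, the event that $l$ is not found contributes at most $[2V(a)\pi_l]^{1/2}$. This is at most $\rho^C$ because $\nu(a)\le N_l$. ■

### A.4 Proofs of the theorems

**Proof of Theorem 3.1.** Convergence of the iteration follows from Proposition A.4.

(i) Group $k$ is found w.p.a.1. On that event $\hat\alpha_k$ is the slope reported at $a_k$, because accepted points are more than $D$ apart and each $\theta_a(\gamma_a)$ is within $R/2$ of $a$.

Let $\mathbb G_k$ be the set of the at most $\rho^C$ grid points within $2\rho$ of $\vartheta_k$. For $a\in\mathbb G_k$ define

$$Y^0(a)=\sum_{i\in G_k^0}\big(\Omega_i,\ \Omega_i(\vartheta_k-a+\xi_i)\big).$$

Its mean is $(W_k,W_k(\vartheta_k-a))$. On the event $a=a_k$, (A.8) becomes

$$\gamma_a-Y^0(a)=\big[Y(a)-Y^0(a)-\mathbb E\{Y(a)-Y^0(a)\}\big]+\mathcal M(a)-\mathcal R(a).$$

We bound the three terms for each fixed $a\in\mathbb G_k$.

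- The bracket has second moment at most $\eta N_k$, by Lemma A.2 and (A.4).
- On this event only groups $l\ne k$ enter $\mathcal M(a)$. Their contribution has expected norm at most $\eta$, by the calculation in (A.9).
- By (A.4), $\nu(a)\le N_k$, so $\mathbb E|\hat n(a)|\le\rho^CN_k$. Proposition A.4 controls $\mathcal R(a)/\sqrt{\hat n(a)}$.

Summing these moment bounds over $\mathbb G_k$ costs only a power of $\rho$. Hence $\gamma_{a_k}=Y^0(a_k)+O_p(\eta\sqrt{N_k})$. Writing $\gamma_{a_k}=(\hat W,\hat v)$, we obtain

$$\hat W/N_k=\Phi_k+o_p(1),\qquad \hat v=\hat W(\vartheta_k-a_k)+\sum_{i\in G_k^0}\Omega_i\xi_i+O_p(\eta\sqrt{N_k}).$$

The sum is $O_p(\sqrt{N_k})$, the matrix $\hat W$ is symmetric, and $\|\vartheta_k-a_k\|\le2\rho$. So $\gamma_{a_k}\in\mathcal C$ w.p.a.1, and the projection is inactive. It follows that

$$\sqrt{N_k}\,\big(\theta_{a_k}(\gamma_{a_k})-\vartheta_k\big)=\Phi_k^{-1}N_k^{-1/2}\sum_{i\in G_k^0}\Omega_i\xi_i+o_p(1).$$

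Multiplying by $\sigma$ and applying Lemma A.1(iii) gives the expansion. Under (S) the oracle estimator has the same expansion, because $N_k^{-1}\sum_{i\in G_k^0}\hat Q_i=\Phi_k+o_p(1)$.

(ii) The number of members of $G_k^0$ with $\omega_i=0$ is $o_p(N_k)$. For fixed $a\in\mathbb G_k$, the expected number of other misplaced units is at most

$$4\sum_i\mathbb E\,\omega_i\big(w_i^R(a)-\mathbf 1\{i\in G_k^0\}\big)^2\le\eta N_k .$$

Summing over $\mathbb G_k$ proves the claim.

(iii) Each found group supplies a distinct accepted point. At most one accepted point lies within $D/2$ of each $\vartheta_l$, so at most $K$ accepted points are not remote. By Proposition A.3,

$$\mathbb E|\hat K-K|\le o(1)\sum_lN_l^{-1}+9K\eta_0 .$$

This is $o(K)$ in general and $o(1)$ under the additional conditions. ■

**Proof of Theorem 3.2.** Work along the subsequence, and suppose that $\hat\alpha$ has the oracle property for group $k$. Let $d=d_{kl}$, and let $u$ be the unit vector in the direction of $\alpha_k^0-\alpha_l^0$. Put

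$$X_i=\frac1{\sigma\sqrt T}\sum_tu'x_t(y_{it}-x_t'\alpha_l^0).$$

At $h=0$, $X_i$ is $N(d,1)$ in group $k$ and $N(0,1)$ in group $l$. The likelihood ratio between these two memberships is $e^{dX_i-d^2/2}$.

*Step 1: the estimator must reproduce the oracle.* Fix any sequence of partitions, and let

$$A_T=\sqrt{N_kT}\,u'(\hat\alpha-\alpha_k^0)/\sigma,\qquad O_T=N_k^{-1/2}\sum_{i\in G_k^0}(X_i-d).$$

Let $(A,O)$ be any subsequential limit in law at $h=0$. Both marginals are standard normal. The likelihood ratio of $h=su$ to $h=0$ is $e^{sO_T-s^2/2}$, which is uniformly integrable.

By the oracle property, the law of $A$ reweighted by $e^{sO-s^2/2}$ is $N(s,1)$. Thus $\mathbb E[Ae^{sO-s^2/2}]=s$ for every $s$. Differentiating at zero gives $\mathbb EAO=1$, so $A=O$. Therefore $A_T-O_T=o_p(1)$ at $h=0$ along every sequence of partitions. The same then holds when the partition is drawn at random.

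*Step 2: the data do not determine the oracle.* Let $M=\lfloor N_l/N_k\rfloor$, and form $N_k$ disjoint batches of $M+1$ units. Independently in each batch, assign one uniformly chosen unit $J$ to group $k$ and the others to group $l$. Fix all remaining memberships so that the sizes are as required.

In each batch, let $J'$ be a second draw from the posterior of $J$, independent of $J$ given the data. The data have the same joint law with the $J'$ as with the $J$. Applying Step 1 to both gives

$$N_k^{-1/2}\sum_{\text{batches}}(X_J-X_{J'})=o_p(1).$$

The summands are i.i.d. and symmetric, with fourth moments at most 48. The square of the normalized sum is therefore uniformly integrable, which forces $\mathbb E(X_J-X_{J'})^2\to0$.

To see that this is false, label a batch so that $J=0$ and $X_1,\dots,X_M$ are standard normal. Let $t$ be their upper $1/(2M)$ quantile. Then $P(\max_{j\ge1}X_j\ge t)\ge1-e^{-1/2}$. Also $t\ge\sqrt{2\ln M}-C$, so the hypothesis gives $t-d\ge-C$.

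On the event $X_0\le t\le\max_{j\ge1}X_j$, the posterior probability of $J'\ne0$ is at least $1/2$. Given $J'\ne0$, the posterior weights are proportional to $e^{dX_j}$ for $j\ge1$, and they are independent of $X_0$. Hence

$$\mathbb E(X_J-X_{J'})^2\ge\tfrac12(1-e^{-1/2})\inf_z\mathbb E\big[(X_0-z)^2\mathbf 1\{X_0\le t\}\big].$$

The right side is bounded away from zero, because $X_0-d$ is standard normal and $t-d\ge-C$. This is a contradiction. ■

**Proof of Corollary 3.3.** If $\Delta\not\to\infty$, apply Theorem 3.2 to a minimizing pair along a subsequence on which $\Delta$ is bounded above.

If $\Delta\to\infty$, choose $\rho$ as in A3, use the slope bound $B+1$, and select the reported slope nearest to the unperturbed $\alpha_k^0$. A bounded $h$ changes $\Delta$ and $\vartheta_k$ by $O(1)$. So Theorem 3.1 applies, and w.p.a.1 the selected slope is the one reported at $a_k$. It is asymptotically equivalent to the oracle estimator, whose normalized error is exactly $N(0,I)$. ■

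## B Technical Lemmas

### B.1 Proof of Lemma A.1

**Case (S).** Let $\mathcal F_{i0}$ be generated by the regressors of unit $i$, and let $\mathcal F_{is}$ add the errors up to the end of the $s$th retained block. When $\omega_i=0$ the $Z_{is}$ are unused, and we set them equal to $\theta_i$.

Each retained block estimate is conditionally unbiased, with variance at most $\sigma^2\hat Q_{iJ}^{-1}/T_0\preceq\sigma^2I/[(1-\delta)T_0]$. Since $T/T_0=2S(1+O(\delta))$, part (i) follows.

A block is bad with probability at most $C/(T_0\delta^2)$. The event $\omega_i=0$ requires a fraction at least $\delta/2$ of the blocks to be bad. Markov's inequality gives $P(\omega_i=0)\le C/(T_0\delta^3)\to0$. Together with $\mathbb E\|\hat Q_i-Q_i\|^2\to0$, this proves (ii).

For (iii), write $\sigma\Omega_i\xi_i-U_i=T^{-1/2}\sum_tc_{it}\varepsilon_{it}$. For $t$ in a retained block $J$,

$$c_{it}=\Big(\frac{T}{2ST_0}\hat Q_i-\hat Q_{iJ}\Big)\hat Q_{iJ}^{-1}(x_{it}-\bar x_{iJ})+(\bar x_i-\bar x_{iJ}),$$

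and at all other dates $c_{it}=-\tilde x_{it}$. The average of $\|c_{it}\|^2$ over a retained block is at most

$$C\Big\|\frac{T}{2ST_0}\hat Q_i-\hat Q_{iJ}\Big\|^2+2\|\bar x_i-\bar x_{iJ}\|^2,$$

whose expectation is $o(1)$. The expected fraction of other dates is $o(1)$, so they contribute $o(1)$ by the Cauchy–Schwarz inequality and the fourth moment bound. Thus $\sigma\Omega_i\xi_i-U_i$ has mean zero and variance $o(1)$. Independence across units gives (iii).

**Case (D).** We first define the block estimates, suppressing $i$. Put $g=\lceil T^{1/30}\rceil$ and $T_1=\lceil T^{2/15}\rceil$. In each block place $2g$ pairs of intervals, with every interval followed by a gap of $g$ dates. The intervals in the first $2g-1$ pairs have length $T_1$. Those in the last pair have the largest common length that fits, so they cover $T_0'=T_0(1-O(\delta))$ dates in total.

For a pair $(J,J')$ of intervals of length $n$, define

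$$H=\frac1{2n^2}\sum_{t\in J,\,t'\in J'}(x_t-x_{t'})(x_t-x_{t'})',\qquad P=\frac1{2n^2}\sum_{t\in J,\,t'\in J'}(x_t-x_{t'})(y_t-y_{t'}).$$

Let $A_j$ be the inverse of the matrix $H$ from pair $2j-1$, after its eigenvalues below one are raised to one. Let $(H_j,P_j)$ come from pair $2j$. Starting from $b_0=0$, compute

$$b_j=b_{j-1}+A_j(P_j-H_jb_{j-1}),\qquad j=1,\dots,g .$$

Block $s\le2S$ supplies $Z_s=\sqrt Tb_g/\sigma$. Set $\omega=1$, and let $\Omega$ be the matrix $H_g$ from block $2S+1$.

We use the iterated form of Berbee's (1979) lemma. If each of $n$ random vectors has $\beta$-mixing coefficient at most $\beta$ with its predecessors, there are independent vectors with the same marginals that all equal the originals except with probability at most $n\beta$. We may therefore treat all intervals as independent, at a total cost of $CNTe^{-cg}\to0$.

Under this independence, $\mathbb EH=Q$, and

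$$P-H\beta^0=\frac1{2n}\sum_{t\in J\cup J'}\check x_t\varepsilon_t-\frac12\big(\bar{\check x}_J\bar\varepsilon_{J'}+\bar{\check x}_{J'}\bar\varepsilon_J\big)$$

has mean zero. Fifth moments and Davydov's covariance inequality make the autocovariances of $\check x_t$, $\varepsilon_t$, $\check x_t\varepsilon_t$ and $\check x_t\check x_t'$ decay geometrically. Hence $H-Q$ and $P-H\beta^0$ are $O(n^{-1/2})$ in $L^2$, and the last term in the display is $O(1/n)$.

Raising eigenvalues is projection onto the convex set $\{H\succeq I\}$, which contains $Q$. So $A_j\preceq I$ and $A_j-Q^{-1}=O(T_1^{-1/2})$ in $L^2$.

The errors $r_j=b_j-\beta^0$ obey

$$r_j=(I-A_jH_j)r_{j-1}+A_j(P_j-H_j\beta^0),$$

where $A_j$, $(H_j,P_j)$ and $r_{j-1}$ are independent. Therefore $\mathbb Er_j=(I-\mathbb E(A_j)Q)\,\mathbb Er_{j-1}$, which gives $\|\mathbb Er_g\|\le B2^{-g}$. Also $\|r_j\|_{L^2}\le CT_1^{-1/2}(\|r_{j-1}\|_{L^2}+1)$, so $r_{g-1}=O(T_1^{-1/2})$ in $L^2$. The last step then gives

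$$r_g=Q^{-1}\frac1{T_0'}\sum_{t\in\text{last pair}}\check x_t\varepsilon_t+O_{L^2}\big(T_1^{-1}+(T_1T_0)^{-1/2}\big). \tag{B.1}$$

The remainder is $O(\delta T_0^{-1/2})$. Hence $\operatorname{Var}(r_g)\preceq(1+C\delta)\sigma^2I/T_0$.

The remaining bias $\bar e=\mathbb EZ_s-\theta$ has norm at most $C\sqrt T2^{-g}$. If it is nonzero, modify $Z_s$ in the coupled array by subtracting $\bar e/\|\bar e\|$ independently with probability $\|\bar e\|$. This makes $Z_s$ exactly unbiased, and the change is absorbed by the remainder in (B.1). The probability that any entry is altered is at most $CNT^{3/2}2^{-g}\to0$.

Parts (i) and (ii) follow, with $\mathcal F_{i0}$ generated by $\Omega_i$. For (iii), note that $(\Omega_i-Q_i)\xi_i$ has mean zero and variance $o(1)$. Averaging (B.1) over the independent blocks shows that $\sigma Q_i\xi_i$ equals $T^{-1/2}\sum\check x_{it}\varepsilon_{it}$, summed over the last pairs, up to a term with mean zero and variance $o(1)$. W.p.a.1 these sums are the same in the coupled and original data. The other $O(\delta T)$ dates contribute to $U_i$ a term with mean zero and variance $O(\delta)$. Independence across units completes the proof. ■

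### B.2 Proof of Lemma A.2

Write $\|\cdot\|_*$ for the $L^2$ norm given $\mathcal F_{i0}$.

*Step 1: the product.* Let $\|\zeta\|\le2\Lambda$, $\|\theta\|\le2L$ and $\kappa=\iota\zeta'\theta/S$. Since $S\asymp T^{4/5}$,

$$|\kappa|\le CT^{-1/4},\qquad \|\zeta\|^2/S\le CT^{-7/10},\qquad S|\kappa|^3\le CT^{-1/20}\|\zeta\|^2 .$$

As $\ln q(\kappa)=\kappa+O(|\kappa|^3)$, it follows that $|e^{-\iota\zeta'\theta}m(\zeta,\theta)|\le e^{C\delta\|\zeta\|^2}$.

Now take $\theta=\theta_i$, and put $\kappa_1=\iota\zeta'e_{i,2s-1}/S$ and $\kappa_2=\iota\zeta'e_{i,2s}/S$. The $s$th factor of $M_i(\zeta)$ equals

$$q(\kappa)+\tfrac12\kappa_1(1+\kappa)+\tfrac12\kappa_2(1+\kappa+\kappa_1).$$

Given $\mathcal F_{i,2s-2}$, the last two terms have mean zero and are orthogonal. Each $\kappa_j$ has second moment at most $2(1+C\delta)\|\zeta\|^2/S$ given its own past. So the factor has conditional mean $q(\kappa)$ and conditional second moment at most $|q(\kappa)|^2\exp\{(1+C\delta)\|\zeta\|^2/S\}$.

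Iterated expectations give $\mathbb E_0M_i(\zeta)=m(\zeta,\theta_i)$, which proves the identities for the means. They also give $\|M_i(\zeta)\|_*^2\le|m(\zeta,\theta_i)|^2e^{(1+C\delta)\|\zeta\|^2}$.

Consider the three entire functions

$$F_1=e^{-\iota\zeta'\theta_i}M_i(\zeta),\qquad F_2=e^{-\iota\zeta'\theta}m(\zeta,\theta),\qquad F_3=e^{-\iota\zeta'\theta}\partial_{\theta_j}m(\zeta,\theta)=\iota\zeta_j\frac{1+\kappa}{q(\kappa)}F_2 .$$

Since $\delta=o(\tau)$, each satisfies $\|F(\zeta)\|_*\le C(1+\|\zeta\|)e^{\upsilon\|\zeta\|^2/2}$ for $\|\zeta\|\le2\Lambda$. Here $\upsilon=1+\tau$ for $F_1$, and $\upsilon=\tau$ for $F_2$ and $F_3$. The pair $(F(0),-\iota\nabla F(0))$ equals $(1,\xi_i)$, $(1,0)$ and $(0,\mathbf e_j)$ respectively, where $\mathbf e_j$ is the $j$th coordinate vector.

Define

$$F^\sharp(z)=\frac1{(2\pi)^p}\int_{\|u\|\le\Lambda}e^{-\iota u'z}\,\mathcal K(u)F(u)\,du .$$

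The three transforms are $f_i(\theta_i+z)$, $\bar f(\theta+z,\theta)$ and $(\partial_{\theta_j}\bar f)(\theta+z,\theta)$.

*Step 2: decay.* Integration by parts gives $|\hat\varphi(\zeta)|\le C(1+\|\zeta\|)^{-p-2}e^{\|\operatorname{Im}\zeta\|}$. Let $E(\zeta)=e^{-\iota\zeta'z}\mathcal K(\zeta)F(\zeta)$ and $A=1+2\tau+\upsilon$. For real $u,\lambda$ of norm at most $\Lambda$,

$$\|E(u+\iota\lambda)\|_*\le C(1+\|u\|)^{-p-1}\exp\Big\{-\frac\tau2\|u\|^2+\frac A2\|\lambda\|^2+\|\lambda\|+\lambda'z\Big\}.$$

Choose $\lambda$ in the direction of $-z$, with $\|\lambda\|=\min\{(\|z\|-1)_+/A,\ \Lambda\}$. For $0\le t\le1$, the last three terms of the exponent at $t\lambda$ sum to at most $A\|\lambda\|^2(t^2/2-t)\le0$. By analyticity and the divergence theorem,

$$\int_{\|u\|\le\Lambda}[E(u+\iota\lambda)-E(u)]\,du=\iota\int_0^1\!\oint_{\|u\|=\Lambda}E(u+\iota t\lambda)\,\frac{\lambda'u}{\Lambda}\,d\mathcal S(u)\,dt,$$

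where $\mathcal S$ is surface measure. The right side has norm at most $C\Lambda^pe^{-\tau\Lambda^2/2}$, and $\tau\Lambda^2=\Lambda^{3/2}$. Minkowski's inequality now gives

$$\|F^\sharp(z)\|_*\le C\exp\{-(\|z\|-1)_+^2/(2A)\}+e^{-\Lambda^{3/2}/4}. \tag{B.2}$$

We have $A=2+3\tau$ for $F_1$, and $A=1+3\tau$ for $F_2$ and $F_3$. Consequently

$$\|F_1^\sharp(z)\|_*^2+|F_2^\sharp(z)|+|F_3^\sharp(z)|\le C\exp\Big\{-\frac{(\|z\|-1)_+^2}{2+6\tau}\Big\}+e^{-3\Lambda}\le C\max\big\{e^{-(\|z\|-7)_+^2/2},\ e^{-3\Lambda}\big\}.$$

For the last step, if $\|z\|\le4/\tau$ then $(\|z\|-1)_+/\sqrt{1+3\tau}\ge\|z\|-7$. If $\|z\|>4/\tau=4\sqrt\Lambda$, the exponential is below $e^{-3\Lambda}$. Integrating over the ball of radius $s$ around $a$, with Minkowski's inequality for the second moments, proves every claim in part (i).

*Step 3: behavior near the slope.* Let $\mathcal B$ be a set that contains the ball of radius $\rho/2$ around zero and is contained in the ball of radius $2R$. We claim that

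$$\Big\|\int_{\mathcal B}F^\sharp(z)\,dz-F(0)\Big\|_*+\Big\|\int_{\mathcal B}zF^\sharp(z)\,dz+\iota\nabla F(0)\Big\|_*\le\eta. \tag{B.3}$$

First replace the indicator of $\mathcal B$ by $e^{-\|z\|^2/(2T^2)}$. By (B.2), the change is at most

$$\rho^CT^{-2}+Ce^{-c\rho^2}+CT^{p+1}e^{-\Lambda^{3/2}/4},$$

which is of type $\eta$. By the Gaussian Fourier formula, the two new integrals equal

$$\mathbb E_u\big[\mathcal K(u)F(u)\mathbf 1\{\|u\|\le\Lambda\}\big]\qquad\text{and}\qquad \mathbb E_u\big[-\iota T^2u\,\mathcal K(u)F(u)\mathbf 1\{\|u\|\le\Lambda\}\big],$$

where $\mathbb E_u$ integrates over $u\sim N(0,T^{-2}I)$ only.

The function $\mathcal KF$ is bounded in $\|\cdot\|_*$ on the complex unit ball and on the real ball of radius $\Lambda$. Also $\mathcal K(0)=1$ and $\nabla\mathcal K(0)=0$. Cauchy's estimates therefore give

$$\|\mathcal K(u)F(u)-F(0)-u'\nabla F(0)\|_*\le C\|u\|^2\qquad\text{for }\|u\|\le\Lambda .$$

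The two expectations are thus $F(0)+O(T^{-2})$ and $-\iota\nabla F(0)+O(T^{-1})$. This proves (B.3).

Finally, take $\mathcal B=\{z:\|\theta+z-a\|\le s\}$ with $\|\theta-a\|\le s/2$, and with $\theta=\theta_i$ in the case of $F_1$. In these coordinates, the integrands that define $v_i$, $\bar v$ and $\partial_{\theta_j}\bar v$ are $(z+\theta-a)F^\sharp(z)$, with $s=R$. Applying (B.3) to $F_1$, $F_2$ and $F_3$ gives part (ii). ■
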